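\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\title{Worst-Case Convergence Time of Iterative Approximate Byzantine Consensus in Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trimmed-mean algorithm for iterative approximate Byzantine consensus (IABC) converges in every synchronous directed network that satisfies the necessary condition of Vaidya, Tseng and Liang. This paper determines how long it can take. With $n$ nodes and up to $f$ Byzantine faults, the worst-case number of iterations needed to shrink the range of the fault-free states by a factor $\epsilon\le 1/2$ is
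\[
(e+o(1))\,(n-2f-1)!\,\ln(1/\epsilon)
\]
as $n\to\infty$, uniformly in $\epsilon$ and in $f<n/3$. The upper bound holds even if the graph changes in every iteration, provided that each graph satisfies the condition. The lower bound holds in a fixed graph.

The main idea is to follow the sorted states rather than the individual nodes, so that fixed comparison matrices replace the transition matrices chosen by the adversary. We also show that taking the midpoint in place of the mean reduces the worst-case time to $\Theta(2^{n-2f}\ln(1/\epsilon))$. This order is optimal among fixed, symmetric, monotone, affine-equivariant rules applied to a node's own state and the values that survive trimming.
\end{abstract}

\section{Introduction}

Approximate Byzantine consensus, introduced by Dolev et al.\ \cite{Dolev}, asks the fault-free nodes of a network to reach nearly equal values although up to $f$ nodes behave arbitrarily. In an {\em iterative} (IABC) algorithm, each node keeps a single real number, which is initially its input, and updates it from the numbers received from its neighbors. There are two requirements:
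\begin{itemize}
\item {\em Validity:} the interval spanned by the fault-free states never expands.
\item {\em Convergence:} the length of this interval tends to zero.
\end{itemize}
Vaidya, Tseng and Liang \cite{VTL} characterized the directed graphs that admit such an algorithm. We call these graphs {\em feasible}. They showed that the trimmed mean (Algorithm 1 below) is correct in every feasible graph, and Vaidya \cite{Vaidya} proved this again by representing the algorithm with transition matrices. LeBlanc et al.\ \cite{LeBlanc} obtained related results for the W-MSR algorithm.

These proofs give rates of convergence, but no matching lower bounds. In \cite{Vaidya}, the range of the states contracts by a factor $1-\beta^\nu$ every $\nu$ iterations. Here $\beta$ is a lower bound on certain matrix elements, and $\nu$ is proportional to the number of reduced graphs, which can be exponentially large. The best general estimate known to us is \cite[Lemma 5]{VTL}. It gives a factor $1-\alpha^l/2$ in $l\le n-f-1$ iterations, where $\alpha\ge 1/(n-2f)$ is the smallest averaging weight. In terms of $n$ and $f$, the resulting convergence time is
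\begin{equation}\label{e_old}
O\big(n\,(n-2f)^{n-f-1}\ln(1/\epsilon)\big).
\end{equation}
For $f=0$, the algorithm is equal-neighbor averaging. For that case, Charron-Bost, F\"ugger and Nowak \cite{CFN1} give an upper bound $O(n^{n+1}\ln(1/\epsilon))$ in time-varying rooted graphs, and a lower bound $\Omega(2^{n/3}\ln(1/\epsilon))$.

The main contribution of this paper is to strengthen the convergence theorem of \cite{Vaidya} to a sharp quantitative statement, for every tolerable number of faults. Let $N=n-2f-1$. Theorem \ref{t_main} shows that the worst-case convergence time over feasible graphs, fixed or time-varying, is
\[
(e+o(1))\,N!\,\ln(1/\epsilon)
\]
as $n\to\infty$, uniformly in $f$ and $\epsilon\le1/2$. This is smaller than (\ref{e_old}) by a factor of order at least $e^N N^f$. For $n=3f+1$, for example, it replaces roughly $f^{2f}$ by $e\,f!$. The theorem also gives explicit bounds for every $n$ and $f$, and the exact worst-case contraction in $N$ iterations. Theorem \ref{t_rules} determines, up to a constant factor, how much can be gained by replacing the mean with another rule from a natural class.

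Several ingredients come from earlier work. Dominating the values that survive trimming by fault-free states is in the spirit of \cite{Vaidya}. Counting the nodes that lie below a decaying threshold is a technique of \cite{VTL,LeBlanc}. Following two nodes backward in time until they have a common influence is used for $f=0$ in \cite{CFN1,CFN2}. A path with all backward edges is a known example of a slow random walk; see \cite{ACP} for related extremal results.

The additional work here concerns the adversary's ability to move nodes between the two ends of the range. We show that in any slow execution, one end must stay almost motionless, and it must be the same end throughout. When $n$ is close to $3f$, this rests on a property of the in-degrees of feasible graphs (Lemma \ref{l_sparse}).

\section{Network and Failure Models}

\paragraph{Network Model:}
The system is synchronous, with node set $\cV$ of size $n\ge2$. In iteration $t$, messages travel reliably along the edges of a directed graph $G[t]$ on $\cV$, without self-loops or parallel edges. We write $\cN_i$ for the set of incoming neighbors of node $i$ in the current graph. The model of \cite{Vaidya} is the case in which $G[t]$ does not depend on $t$.

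\paragraph{Failure Model:}
A fixed set $\cF$ of at most $f$ nodes is faulty. The faulty nodes know the entire execution, may cooperate, and may send different values to different neighbors. A missing message is replaced by a default value.

\begin{definition}
Let $F\subseteq\cV$ with $|F|\le f$. A non-empty set $S\subseteq\cV-F$ is {\em $F$-closed} if every node of $S$ has at most $f$ incoming neighbors in $\cV-F-S$. A graph is {\em feasible} if there is no such $F$ for which two $F$-closed sets are disjoint.
\end{definition}

Feasibility is the necessary condition of \cite[Theorem 1]{VTL}; an alternate form of it is used in \cite{Vaidya}. It implies that $n\ge3f+1$, and that $|\cN_i|\ge2f+1$ for all $i$ when $f>0$ \cite[Corollaries 2 and 3]{VTL}. Throughout the paper, {\em every $G[t]$ is assumed to be feasible}. Subject to this, the adversary may choose the graphs adaptively. Define
\[
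m=n-f,\qquad N=n-2f-1,\qquad d=n-3f-1.
\]
Thus $m=N+f+1$ and $d=N-f\ge0$. Also $N\ge1$ and $N\ge(n-1)/3$.

\section{Iterative Approximate Byzantine Consensus (IABC)}

Let $v_i[t]$ be the state of node $i$ after $t$ iterations, with $v_i[0]$ its input. Let $U[t]$ and $\mu[t]$ be the largest and smallest fault-free states, and let $D[t]=U[t]-\mu[t]$. Validity means that $U[t]$ is non-increasing and $\mu[t]$ is non-decreasing. Convergence means that $D[t]\to0$.

\vspace*{8pt}\hrule\vspace*{4pt}
\noindent{\bf Algorithm 1} (node $i$, iteration $t$)
\vspace*{4pt}\hrule
\begin{enumerate}
\item {\em Transmit step:} Send $v_i[t-1]$ to all outgoing neighbors.
\item {\em Receive step:} Collect one value from each node of $\cN_i$.
\item {\em Update step:} Discard the $f$ largest and the $f$ smallest values collected. Call the other $|\cN_i|-2f$ values {\em retained}. Set $v_i[t]$ to the mean of $v_i[t-1]$ and the retained values.
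\end{enumerate}
\hrule\vspace*{8pt}

For given $n$ and $f$, let $\Delta(t)$ be the least constant such that $D[t]\le\Delta(t)D[0]$ in every execution. The {\em worst-case convergence time} is
\[
\cT(\epsilon)=\min\{t:\Delta(t)\le\epsilon\}.
\]
A suffix of an execution is again an execution, so $\Delta(t+t')\le\Delta(t)\Delta(t')$.

\section{Matrix Preliminaries}

Inequalities between vectors are elementwise. For a real sequence $z=(z_1,z_2,\dots)$, define
\[
A_j(z)=\min_{1\le a\le j}\ \frac{z_1+\dots+z_{a-1}+z_j}{a}.
\]
The function $A_j$ is non-decreasing in each argument, and it commutes with increasing affine maps. If $z$ is non-decreasing, then $A_j(z)$ is the smallest mean of $z$ over an index set that contains an index $\ge j$. In that case,
\begin{equation}\label{e_A}
A_j(z)\ \ge\ z_1+(z_j-z_1)/j .
\end{equation}

For $K\ge1$, let $\bP^{(K)}$ be the transition matrix of the following Markov chain on $\{1,\dots,K+1\}$. From a state $j\le K$, the chain moves to a uniformly random state in $\{1,\dots,j+1\}$. State $K+1$ is absorbing. Let $u^K_j[t]$ be the probability of absorption within $t$ steps, starting from $j$. It is non-decreasing in $t$. For $j\le K$, the value $u^K_j[t+1]$ is the mean of $u^K_1[t],\dots,u^K_{j+1}[t]$. By induction, $u^K_j[t]$ is therefore non-decreasing in $j$ as well.

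\begin{lemma}\label{l_compare}
Let $\lambda_0\le\lambda$, and let $z[0],\dots,z[R]$ be vectors of length $K+1$ whose elements are at least $\lambda_0$. Suppose that $z_{K+1}[t]\ge\lambda$ for all $t$, and that $z_j[t+1]\ge A_{j+1}(z[t])$ for $j\le K$ and $t<R$. Then
\[
z_j[t]\ge\lambda_0+(\lambda-\lambda_0)\,u^K_j[t]\qquad\mbox{for all $j$ and $t$.}
\]
\end{lemma}
\begin{proof}
By induction on $t$, it suffices to show that $A_{j+1}(u^K[t])\ge u^K_j[t+1]$. The right side is the mean of $u^K_1[t],\dots,u^K_{j+1}[t]$. Each of the first $j$ of these numbers is at most $u^K_j[t+1]$. Deleting some of them therefore cannot decrease the mean.
\end{proof}

\begin{lemma}\label{l_P}
Let $\omega_j=\lfloor e\,j!\rfloor$ and $H_K=\omega_1+\dots+\omega_K$, so that $H_K=(e+o(1))K!$. Then:
\begin{enumerate}
\item[(a)] $1-u^K_1[t]\ge(1-1/\omega_K)^t$.
\item[(b)] $u^K_1[t]\ge(t-6K)/(H_K+t)$.
\item[(c)] For $K\le N$ and every integer $L\ge1$,
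\[
u^N_{K+1}[N-K+L]\ \ge\ \Big(1-\frac{1+\ln N}{L}\Big)\frac{K!}{N!}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\omega_1=2$ and $\omega_j=j\omega_{j-1}+1$. Put $h_1=0$ and $h_{j+1}=h_j+\omega_j$. Induction gives $h_1+\dots+h_{j+1}=(j+1)(h_j+1)$. Thus $(\bP^{(K)}h)_j=h_j+1$ for $j\le K$. Let $X_t$ be the chain started at 1.

(a) The vector $w_j=H_K-h_j$ vanishes at $K+1$, and lies between $\omega_K$ and $H_K$ elsewhere. Hence $\bP^{(K)}w\ge(1-1/\omega_K)w$, and
\[
(1-1/\omega_K)^tH_K\ \le\ \mathbb{E}\,w_{X_t}\ \le\ H_K(1-u^K_1[t]).
\]

(b) For $j\le K$ we have $\Pr(X_t=j)\le1/(j-1)!$. This follows by induction on $t$ from the identity
\[
\sum_{i\ge\max(1,j-1)}\frac{1}{(i-1)!\,(i+1)}=\frac1{(j-1)!}.
\]
Also $h_j\le2e\,(j-1)!<6(j-1)!$. Therefore
\[
t\,(1-u^K_1[t])\ \le\ \sum_{\tau<t}\Pr(X_\tau\le K)\ =\ \mathbb{E}\,h_{X_t}\ \le\ 6K+H_K\,u^K_1[t].
\]

(c) Start the chain $\bP^{(N)}$ at $K+1$. It is absorbed without ever moving down with probability $\prod_{j=K+1}^N1/j=K!/N!$. Given this event, the number of steps that stay at state $j$ is geometric with mean $1/j$. These means add up to at most $1+\ln N$, and Markov's inequality completes the proof.
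\end{proof}

We need one more chain. Given $\kappa_1,\dots,\kappa_N\ge2$, let $\bQ$ be the transition matrix on $\{1,\dots,N+1\}$ that moves from $s\le N$ to $s+1$ with probability $1/\kappa_s$, and to 1 otherwise. State $N+1$ is absorbing.

\begin{lemma}\label{l_Q}
Let $\Gamma=\sum_{i=1}^N\prod_{s=i}^N\kappa_s$. The probability that the chain $\bQ$, started at 1, is not absorbed within $t$ steps is at most $2e^{-t/\Gamma}$. For $t=N$ it equals $1-1/\prod_s\kappa_s$.
\end{lemma}
\begin{proof}
Put $g_1=0$ and $g_{s+1}=\kappa_s(g_s+1)$, so that $g_{N+1}=\Gamma$. Let $w_s=\Gamma-g_s$. For $s\le N$ we have $\Gamma/2\le w_s\le\Gamma$ and $(\bQ w)_s=w_s-1\le(1-1/\Gamma)w_s$. Since $w_{N+1}=0$, the probability in question is at most $(2/\Gamma)(\bQ^tw)_1\le2(1-1/\Gamma)^t$. Absorption within $N$ steps requires $N$ upward moves, which gives the last assertion.
\end{proof}

\section{Matrix Representation of Algorithm 1}\label{s_matrix}

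For upper bounds on $\Delta(t)$ we may assume that $|\cF|=f$. Indeed, if there are fewer faults, declare additional nodes to be faulty, avoiding two nodes that attain $U[t]$ and $\mu[t]$. This preserves $D[t]$ and does not increase $D[0]$. The same device applies to validity. So there are $m$ fault-free nodes, and ``closed'' will mean $\cF$-closed.

Any set of at least $m-f$ fault-free nodes is closed. Consequently,
\begin{equation}\label{e_size}
\mbox{every closed set has at least $f+1$ nodes,}
\end{equation}
since otherwise its complement in $\cV-\cF$ would be closed too.

Normalize the inputs so that $\mu[0]=0$ and $U[0]=1$. Let $x_1[t]\le\dots\le x_m[t]$ be the sorted fault-free states, and let
\[
y_k[t]=1-x_{m+1-k}[t].
\]
The {\em reflection} $v\mapsto1-v$ maps executions to executions, and exchanges $x$ with $y$. When discussing one iteration, we omit $t$ and use primes for the values after the iteration.

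\begin{claim}\label{c_sorted}
For each iteration there are integers $p,\bar p\ge f+1$, with $p+\bar p=m+1$, such that
\begin{align*}
x'_j&\ge A_j(x)\quad(j\le m), & x'_j&\ge A_{j+1}(x)\quad(j<p),\\
y'_k&\ge A_k(y)\quad(k\le m), & y'_k&\ge A_{k+1}(y)\quad(k<\bar p).
\end{align*}
\end{claim}

In particular, $x_1$ and $y_1$ never decrease. This is validity, and it shows that $x$ and $y$ are non-negative. By (\ref{e_A}),
\begin{equation}\label{e_step}
x'_j\ge x_j/j\quad(j\le m),\qquad x'_j\ge x_{j+1}/(j+1)\quad(j<p).
\end{equation}
The second inequality always applies when $j\le f$. Hence
\begin{equation}\label{e_down}
x_1[t+j-1]\ge x_j[t]/j!\qquad(j\le f+1).
\end{equation}
The corresponding statements hold for $y$.

To eliminate $p$, we combine the two ends of the range. For $s\le f$, the only {\em pair of level $s$} is $(s,s)$. For $f+1\le s\le N+1$, the pairs of level $s$ are all $(j,k)$ with $j,k\ge f+1$ and $j+k=s+f+1$. In both cases $j,k\le s$. Define $\bE=(E_1,\dots,E_{N+1})$ by
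\[
E_s=\min\{x_j+y_k:\ (j,k)\mbox{ has level }s\}.
\]
Then $E_1[t]=1-D[t]$. Also $E_{N+1}[t]=1$, because pairs of level $N+1$ have $j+k=m+1$.

\begin{claim}\label{c_matrix}
Let $\bQ$ have parameters $\kappa_s=s+1$. In every execution,
\[
\bE[t]\ \ge\ \bQ\,\bE[t-1].
\]
\end{claim}

Unlike the transition matrices of \cite{Vaidya}, the matrix $\bQ$ depends neither on the graph nor on the behavior of the faulty nodes. We record two consequences:
\begin{equation}\label{e_Edown}
E_1[t+s-1]\ge E_s[t]/s!,\qquad\quad E_{f+1}[t]\ge(N+1)^{-d}\quad\mbox{for }t\ge d.
\end{equation}

\subsection{Correctness of Claims \ref{c_sorted} and \ref{c_matrix}}\label{ss_claims}

Number the fault-free nodes so that node $i$ has state $x_i$. Say that node $i$ {\em reaches} $j$ if either $i\ge j$, or $i$ has at least $f+1$ fault-free incoming neighbors numbered $j$ or higher. We first show that
\begin{equation}\label{e_reach}
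\mbox{a node that reaches $j$ has new state at least $A_j(x)$.}
\end{equation}
Let $\rho=|\cN_i|-2f$. Node $i$ has at least $\rho+f$ fault-free incoming neighbors. Remove the $f$ highest-numbered ones, and let $S$ consist of the next $\rho$ highest.

For $1\le a\le\rho$, the $a$-th largest retained value is the $(f+a)$-th largest value received. It is at least the $(f+a)$-th largest value received from a fault-free node, which is the $a$-th largest state in $S$. So the new state is at least the mean of $x$ over $S\cup\{i\}$. If $i$ reaches $j$, this set contains an index $\ge j$; here we use that $\rho\ge1$ whenever $\cN_i$ is non-empty. This proves (\ref{e_reach}).

\begin{proof}[Proof of Claim \ref{c_sorted}]
The $m-j+1$ nodes $j,\dots,m$ reach $j$, so $x'_j\ge A_j(x)$.

Let $p$ be the least integer such that $\{1,\dots,p\}$ is closed, and let $\bar p=m+1-p$. We have $p\le m-f$, and $p\ge f+1$ by (\ref{e_size}). If $j<p$, then some node of $\{1,\dots,j\}$ reaches $j+1$. So do the nodes $j+1,\dots,m$. Thus $m-j+1$ nodes reach $j+1$, and $x'_j\ge A_{j+1}(x)$.

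If $k<\bar p$, the set of the $k$ highest-numbered nodes is disjoint from $\{1,\dots,p\}$. By feasibility it is not closed. The inequalities for $y$ now follow by reflection.
\end{proof}

\begin{proof}[Proof of Claim \ref{c_matrix}]
Let $(j,k)$ have level $s\le N$. We find a pair $(j^+,k^+)$ of level $s+1$ with $x'_j\ge A_{j^+}(x)$ and $y'_k\ge A_{k^+}(y)$. If $s\le f$, take $(s+1,s+1)$. Otherwise $j+k\le m<p+\bar p$, so $j<p$ or $k<\bar p$. Take $(j+1,k)$ in the first case and $(j,k+1)$ in the second.

Since $j^+,k^+\le s+1$, inequality (\ref{e_A}) gives
\[
x'_j+y'_k\ \ge\ E_1+\frac{x_{j^+}+y_{k^+}-E_1}{s+1}\ \ge\ E_1+\frac{E_{s+1}-E_1}{s+1}.
\]
Minimizing over $(j,k)$ gives row $s$ of the claim. Row $N+1$ holds with equality.
\end{proof}

\subsection{Feasibility and In-Degrees}

When $n$ is close to $3f$, feasibility forces many nodes to have large in-degree. Call a fault-free node {\em sparse} if it has fewer than $f+\lfloor0.9f\rfloor$ fault-free incoming neighbors.

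\begin{lemma}\label{l_sparse}
If $N$ is sufficiently large and $d<N/200$, then a feasible graph has fewer than $1.5f$ sparse nodes.
\end{lemma}
\begin{proof}
Suppose that $X$ is a set of $\lceil1.5f\rceil$ sparse nodes, and let $a=\lceil f/10\rceil$. Since $m=2f+d+1$, for each $i\in X$ we can fix a set $O_i$ of $a$ fault-free nodes outside $\cN_i\cup\{i\}$. Note that $d<f/199<a/19$.

Choose $S\subseteq X$ of size $f$ uniformly at random. Any given $b$ nodes all lie in $S$ with probability at most $(2/3)^b$. So the probability that at most $d$ nodes of $O_i$ lie outside $S$ is at most
\[
\binom{a}{d}(2/3)^{a-d}\ \le\ (19e)^{a/19}(2/3)^{18a/19}\ \le\ e^{-0.17a}.
\]
For large $N$, a union bound gives a set $S$ such that every $O_i$ has at least $d+1$ nodes outside $S$. There are $f+d+1$ fault-free nodes outside $S$, so each node of $S$ has at most $f$ of them as incoming neighbors. Thus $S$ is closed, contrary to (\ref{e_size}).
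\end{proof}

\subsection{A Graph That Realizes the Matrix $\bP^{(N)}$}\label{ss_graph}

Let $\cV$ consist of two sets $\cF$ and $Y$ of size $f$ each, and of nodes $c_1,\dots,c_{N+1}$. Put $Z=Y\cup\{c_{N+1}\}$ and $W=Z\cup\{c_1,\dots,c_f\}$. Since $f\le N$, we have $|W|=2f+1$. Choose any sets $I_j\subseteq\{c_1,\dots,c_{j-1}\}$, and assign incoming neighbors as follows:
\begin{itemize}
\item to a node of $\cF$: all other nodes;
\item to a node of $Z$: all other nodes of $W\cup\cF$;
\item to $c_j$, for $j\le N$: the nodes of $\cF\cup Y\cup I_j\cup\{c_{j+1}\}$.
\end{itemize}

\begin{lemma}\label{l_graph}
This graph is feasible.
\end{lemma}
\begin{proof}
Let $|F|\le f$, and let $S$ be $F$-closed. Each node of $S$ has at most $2f$ incoming neighbors outside $S$. If $S\subseteq\{c_1,\dots,c_N\}$, then its node of highest index has at least $2f+1$. So $S$ contains a node of $Z\cup\cF$. That node has incoming edges from all other nodes of $W\cup\cF$, a set of size $3f+1$. Hence $S$ contains at least $f+1$ nodes of $W\cup\cF$.

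Suppose that $S$ and $S'$ are disjoint and $F$-closed. A node of $S\cap\cF$ would have at least $f+1$ incoming neighbors in $S'$, which is impossible. So $S$ avoids $\cF$, and likewise $S'$. Each of them therefore contains at least $f+1$ nodes of $W$, contradicting $|W|=2f+1$.
\end{proof}

Give input 1 to the nodes of $Z$, and input 0 to $c_1,\dots,c_N$. Let the nodes of $\cF$ be faulty, and let them always send 1 to $Z$ and 0 to the other nodes. All fault-free states stay in $[0,1]$.

By induction, a node of $Z$ receives at least $2f$ ones among its $3f$ values, and keeps state 1. For $j\le N$, node $c_j$ discards $f$ zeros and $f$ ones, and retains the states of $I_j\cup\{c_{j+1}\}$. With $I_j=\{c_1,\dots,c_{j-1}\}$, the states of $c_1,\dots,c_{N+1}$ are therefore multiplied by $\bP^{(N)}$ in each iteration. Thus $v_{c_j}[t]=u^N_j[t]$, and
\begin{equation}\label{e_lower}
\Delta(t)\ \ge\ 1-u^N_1[t].
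\end{equation}

\section{Convergence Time of Algorithm 1}

The bounds obtained from $\bQ$ and from (\ref{e_lower}) differ by a factor of order $N$. To close this gap, we show that a slow execution can be compared with $\bP^{(N)}$ itself. The difficulty is that $A_j$ is concave, so the inequalities for $x$ and $y$ in Claim \ref{c_sorted} cannot simply be added. We will show instead that, after a reflection, $y_{f+1}$ stays extremely small, and that this forces $x$ to grow at the full rate.

In Lemmas \ref{l_run}--\ref{l_window}, $N$ exceeds a sufficiently large absolute constant, and all asymptotic estimates are uniform in $f$. We keep the normalization of Section \ref{s_matrix}, and put
\[
L=\lceil\ln^2N\rceil,\qquad R=d+L,\qquad r=\lceil N^{2/3}\rceil.
\]

\begin{lemma}\label{l_run}
Let $f+1\le B\le m$. Suppose that $y_B[t]\ge1/2$ and $y_{f+1}[t+R]<N^{-1}B^{-R}$. Then
\[
x_s[t+R]\ge(1-1/N)\,u^N_s[R]\qquad(1\le s\le N+1).
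\]
Moreover, at most $B-f$ of the iterations $t+1,\dots,t+R$ have $\bar p\ge B$.
\end{lemma}
\begin{proof}
For $0\le\tau\le R$, let $b_\tau$ be the number of indices $k$ with $y_k[t+\tau]<N^{-1}B^{-\tau}$. Then $b_0<B$ and $b_R\ge f+1$. Apply (\ref{e_step}) to $y_{b_\tau+1}$. It shows inductively that $b_{\tau+1}\le b_\tau<B$, with $b_{\tau+1}<b_\tau$ whenever $b_\tau<\bar p$ in iteration $t+\tau+1$. This proves the last assertion.

Let $\sigma_\tau=b_\tau-f-1$, so that $0\le\sigma_\tau\le N-1$. Define the shifted vectors
\[
z_s[\tau]=x_{\max(1,\,s-\sigma_\tau)}[t+\tau]\qquad(1\le s\le N+1).
\]
Since $N+1-\sigma_\tau=m+1-b_\tau$, we have $z_{N+1}[\tau]=1-y_{b_\tau}[t+\tau]\ge1-1/N$.

We check that $z_s[\tau+1]\ge A_{s+1}(z[\tau])$ for $s\le N$. Write $x=x[t+\tau]$ and $j=s-\sigma_\tau$. If $j\le0$, the right side equals $x_1$, and the inequality follows from validity. If $j\ge1$, there are two cases.
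\begin{itemize}
\item If $\sigma_{\tau+1}<\sigma_\tau$, then $z_s[\tau+1]\ge x'_{j+1}\ge A_{j+1}(x)$.
\item If $\sigma_{\tau+1}=\sigma_\tau$, then $b_\tau\ge\bar p$. Hence $j\le m-b_\tau<p$, and $z_s[\tau+1]=x'_j\ge A_{j+1}(x)$.
\end{itemize}
Finally, $A_{j+1}(x)\ge A_{s+1}(z[\tau])$, because $j\le s$, $x_{j+1}=z_{s+1}[\tau]$, and $x_i\ge z_i[\tau]$ for all $i\le N+1$.

Lemma \ref{l_compare} now gives $x_s[t+R]\ge z_s[R]\ge(1-1/N)u^N_s[R]$.
\end{proof}

Call an execution {\em slow} if $E_1[N^2]<N^2/N!$. In a slow execution, $x_1[t]$, $y_1[t]$ and $E_1[t]$ are below $N^2/N!$ for all $t\le N^2$. The next two lemmas show that, after a reflection if necessary, a slow execution satisfies
\begin{equation}\label{e_quiet}
y_B[t]\ge1/2\quad\mbox{and}\quad y_{f+1}[t]<N^{-1}B^{-R}\qquad\mbox{for all }d\le t\le N^2-N,
\end{equation}
for a suitable $B$.

\begin{lemma}\label{l_large}
If $d\ge N/200$, then every slow execution or its reflection satisfies (\ref{e_quiet}) with $B=f+r$.
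\end{lemma}
\begin{proof}
Let $t\le N^2-N$.

{\em Step 1: $x_B[t]\ge1/2$ or $y_B[t]\ge1/2$.}
Suppose not. Let $a_0$ and $b_0$ be the numbers of elements of $x[t]$ and of $y[t]$ that are below $1/2$. Then $a_0,b_0\ge f+r$ and $a_0+b_0\le m$.

Run two counters $a_\tau$ and $b_\tau$ from these values. In each iteration, decrease $a$ by one if $1\le a<p$, and decrease $b$ by one if $1\le b<\bar p$. By (\ref{e_step}),
\[
x_{a_\tau+1}[t+\tau]\ \ge\ \frac12\prod_{i<\tau}\frac1{a_i+1},
\]
and similarly for $y$ and $b$. While both counters are positive, at least one decreases, because $a+b<p+\bar p$. A counter between 1 and $f$ always decreases.

By symmetry, assume that $a$ reaches $f$ no later than $b$. Whenever $a$ is positive and fails to decrease, $b$ decreases and stays above $f$. This happens at most $\delta=b_0-f-1\ge r-1$ times. So $a$ reaches 0 within $a_0+\delta\le N$ iterations, and the product of the factors $a_i+1$ is at most
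\begin{align*}
(a_0+1)!\,(a_0+1)^\delta
&=(a_0+1+\delta)!\prod_{i=1}^\delta\Big(1-\frac{i}{a_0+1+i}\Big)\\
&\le(N+1)!\,\exp\Big(-\frac{\delta^2}{2N+2}\Big).
\end{align*}
Thus $x_1[t+N]\ge e^{\Omega(N^{1/3})}/(N+1)!$, which contradicts slowness.

{\em Step 2: $x_B[t]$ and $y_B[t]$ are not both at least $1/(2B)$.}
Suppose that they are. Every pair of level $f+2r$ has an index at least $B$, so $E_{f+2r}[t]\ge1/(2B)$. Since $f+2r\le N-4$, inequality (\ref{e_Edown}) gives $E_1[t+N]\ge1/(2N(N-4)!)$. This contradicts slowness.

{\em Step 3: the first part of (\ref{e_quiet}).}
By Step 1, we may reflect so that $y_B[0]\ge1/2$. If $y_B[t-1]\ge1/2$, then $y_B[t]\ge1/(2B)$ by (\ref{e_step}). Step 2 gives $x_B[t]<1/2$, and then Step 1 gives $y_B[t]\ge1/2$.

{\em Step 4: the second part of (\ref{e_quiet}).}
Consider
\[
\frac{B^d f!}{N!}=\prod_{i=1}^d\frac{f+r}{f+i}.
\]
The first $r$ factors have product at most $N^r=e^{o(N)}$. The other factors are at most 1, and those with $i\ge d/2$ are at most $1-1/500$. So the whole product is $e^{-\Omega(N)}$. If $y_{f+1}[t]\ge N^{-1}B^{-R}$, then (\ref{e_down}) gives
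\[
y_1[t+f]\ \ge\ \frac1{N\,B^{d+L}(f+1)!}\ \ge\ \frac{e^{\Omega(N)}}{N!},
\]
because $N(f+1)B^L=e^{o(N)}$. This again contradicts slowness.
\end{proof}

\begin{lemma}\label{l_small}
If $d<N/200$, then every slow execution or its reflection satisfies (\ref{e_quiet}) with $B=m$.
\end{lemma}
\begin{proof}
Slowness gives $y_m[t]=1-x_1[t]\ge1/2$ for $t\le N^2$. Put $\theta=N^{-N/100}$. We first show that
\begin{equation}\label{e_exclude}
\min(x_{f+1}[t],\,y_{f+1}[t])<\theta\qquad\mbox{for all }t\le N^2-N.
\end{equation}
Suppose that this fails at time $t$, and let $k=\lfloor0.9f\rfloor$. By (\ref{e_step}), after $f+1-k$ iterations both $x_k$ and $y_k$ are at least $\theta(f+1)^{-(f+1-k)}$. Let $\theta'$ be this number divided by $k$.

Consider the next iteration. A node that is not sparse has at least $f+k$ fault-free incoming neighbors. It therefore reaches $k$, both in the execution and in its reflection. By (\ref{e_reach}) and (\ref{e_A}), its new state lies in $[\theta',1-\theta']$.

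By Lemma \ref{l_sparse}, fewer than $1.5f$ new states lie outside this interval. So fewer than $0.75f$ lie on one of its two sides. With $j=\lfloor0.75f\rfloor+1$, it follows that $x_j\ge\theta'$ or $y_j\ge\theta'$ at this time. By (\ref{e_down}),
\[
E_1[t+N]\ \ge\ \theta'/j!\ \ge\ N^{-(0.01+0.1+0.75+o(1))N}.
\]
Since $N!=N^{(1-o(1))N}$, this contradicts slowness. So (\ref{e_exclude}) holds.

Now let $\lambda=\frac12(N+1)^{-d}$. Because $d<N/200$, we have $\lambda/(f+1)\ge\theta$. By (\ref{e_Edown}), at each time $t\ge d$ at least one of $x_{f+1}[t]$ and $y_{f+1}[t]$ is at least $\lambda$. Reflect so that $x_{f+1}[d]\ge\lambda$.

If $x_{f+1}[t-1]\ge\lambda$ and $d<t\le N^2-N$, then $x_{f+1}[t]\ge\theta$ by (\ref{e_step}). So $y_{f+1}[t]<\theta$ by (\ref{e_exclude}), and hence $x_{f+1}[t]\ge\lambda$. It follows that $y_{f+1}[t]<\theta$ for all $d\le t\le N^2-N$. Finally, $\theta\le N^{-1}m^{-R}$, since $m\le2N+1$ and $R\le N/200+L$.
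\end{proof}

\begin{lemma}\label{l_window}
$\displaystyle\Delta(N^2)\le1-(1-o(1))\,\frac{N^2}{e\,N!}$.
\end{lemma}
\begin{proof}
We must bound $E_1[N^2]$ from below. Only slow executions need to be considered, so we may assume (\ref{e_quiet}), with $B$ given by Lemma \ref{l_large} or \ref{l_small}. Let $K=\max(f,\lceil\ln N\rceil)$. Then $K\le N$, $R\ge N-K+L$, and $N^2=o(K!)$. Lemmas \ref{l_run} and \ref{l_P}(c) give a number $\lambda=(1-o(1))K!/N!$ such that
\[
x_{K+1}[t]\ge\lambda\qquad\mbox{for all }d+R\le t\le N^2-N.
\]
This time interval contains $N^2-O(N)$ iterations. Call one of them {\em bad} if $p\le K$, and let $\nu$ be the number of bad iterations.

If $K=f$, then $\nu=0$. Otherwise $f<\lceil\ln N\rceil$, so $B=f+r$ and $R\ge N/2$. In that case a bad iteration has $\bar p\ge m+1-K\ge B$. By Lemma \ref{l_run}, there are at most $r$ bad iterations among any $R$ consecutive ones, so $\nu=O(N^{5/3})$. In both cases $K(\nu+1)=o(N^2)$.

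The other iterations form at most $\nu+1$ blocks of consecutive iterations. Within a block, Claim \ref{c_sorted} gives $x'_j\ge A_{j+1}(x)$ for all $j\le K$. Apply Lemma \ref{l_compare}, with $\lambda_0$ equal to the value of $x_1$ at the start of the block. By slowness, $\lambda_0<N^2/N!=o(\lambda)$. By Lemma \ref{l_P}(b), a block of length $\ell$ increases $x_1$ by at least
\[
\Big(\lambda-\frac{N^2}{N!}\Big)\,\frac{\max(0,\,\ell-6K)}{H_K+N^2}.
\]
Bad iterations do not decrease $x_1$. Summing over the blocks gives
\[
x_1[N^2]\ \ge\ (1-o(1))\,\frac{K!}{N!}\cdot\frac{N^2}{e\,K!}.
\]
Since $E_1\ge x_1$, the lemma follows.
\end{proof}

\begin{theorem}\label{t_main}
Let $n\ge\max(3f+1,2)$ and $N=n-2f-1$, and suppose that the graph of every iteration is feasible. Then Algorithm 1 satisfies validity and convergence, and its worst case is as follows.
\begin{enumerate}
\item[(a)] $\Delta(t)=1$ for $t<N$, and $\Delta(N)=1-1/(N+1)!$.
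\item[(b)] For $0<\epsilon<1$,
\[
(\lfloor e\,N!\rfloor-1)\ln\frac1\epsilon\ \le\ \cT(\epsilon)\ \le\ \Big\lceil(e-1)(N+1)!\,\ln\frac2\epsilon\Big\rceil.
\]
\item[(c)] As $n\to\infty$, uniformly in $f$ and in $0<\epsilon\le1/2$,
\[
\cT(\epsilon)=(e+o(1))\,N!\,\ln\frac1\epsilon.
\]
\end{enumerate}
The same statements hold if the worst case is taken only over fixed feasible graphs.
\end{theorem}
\begin{proof}
Validity follows from Claim \ref{c_sorted}. By Claim \ref{c_matrix}, $\bE[t]\ge\bQ^t\bE[0]$. Since $\bE[0]$ is non-negative and its last element is 1, $\Delta(t)$ is at most the probability that the chain $\bQ$, started at 1, is not absorbed within $t$ steps. For $\kappa_s=s+1$,
\[
\Gamma=(N+1)!\sum_{i=1}^N\frac1{i!}\le(e-1)(N+1)!.
\]
Lemma \ref{l_Q} therefore gives convergence and the upper bounds in (a) and (b).

All lower bounds come from (\ref{e_lower}), which was obtained in a fixed graph. For (a), note that $u^N_1[t]=0$ for $t<N$, and $u^N_1[N]=1/(N+1)!$. For (b) and (c), use Lemma \ref{l_P}(a) and the inequality $-\ln(1-1/\omega)\le1/(\omega-1)$.

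Finally, $N\to\infty$ as $n\to\infty$. Lemma \ref{l_window} and $\Delta(kN^2)\le\Delta(N^2)^k$ give
\[
\cT(\epsilon)\le(e+o(1))\,N!\,\ln(1/\epsilon)+N^2.
\]
For $\epsilon\le1/2$, the last term is absorbed by the error term. This proves (c).
\end{proof}

\section{Extension of Above Results}

We now keep the trimming of Algorithm 1, but replace the mean by another rule. The quantities $\Delta$ and $\cT$ refer to the rule under discussion.

Let $v^-$ and $v^+$ be the smallest and the largest among a node's own state and its retained values. Following \cite{CFN2}, a rule is {\em $\gamma$-safe}, for $0<\gamma\le1/2$, if the new state always lies in
\[
[\,(1-\gamma)v^-+\gamma v^+,\ \ \gamma v^-+(1-\gamma)v^+\,].
\]
Algorithm 1 is $\gamma$-safe whenever all its weights $1/(|\cN_i|-2f+1)$ are at least $\gamma$. The {\em midpoint rule} $(v^-+v^+)/2$ is $1/2$-safe. Midpoint updates are classical in complete graphs \cite{Dolev,WL}.

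Call a rule {\em regular} if the new state is a function $g(v;\,w_1,\dots,w_\rho)$ of the node's own state and its retained values, with the following properties. The function depends only on $\rho$, and not on the node or the iteration. It is symmetric in $w_1,\dots,w_\rho$, is non-decreasing in every argument, and commutes with increasing affine maps. Such a function preserves constants, so its value lies in $[v^-,v^+]$. The mean, the median, the midpoint, and every fixed weighting by rank are regular.

\begin{theorem}\label{t_rules}
Under the assumptions of Theorem \ref{t_main}, the following hold for $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] Every $\gamma$-safe rule has $\cT(\epsilon)\le\lceil2\gamma^{-N}\ln(2/\epsilon)\rceil$. In particular, the midpoint rule has $\cT(\epsilon)\le\lceil2^{N+1}\ln(2/\epsilon)\rceil$.
\item[(b)] Every regular rule has $\cT(\epsilon)\ge(2^N-2)\ln(1/\epsilon)$, even in a fixed graph.
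\end{enumerate}
\end{theorem}
\begin{proof}
(a) The argument of Section \ref{ss_claims} shows that a node that reaches $j$ has $v^+\ge x_j$ and $v^-\ge x_1$. Its new state is therefore at least $x_1+\gamma(x_j-x_1)$. So Claim \ref{c_sorted} holds with this expression in place of $A_j(x)$, and likewise for $y$. The proof of Claim \ref{c_matrix} then applies with $\kappa_s=1/\gamma$. Now use Lemma \ref{l_Q}, with $\Gamma=\sum_{i=1}^N\gamma^{-i}\le2\gamma^{-N}$.

(b) We may assume that $N\ge2$. Conjugating $g$ by the reflection gives a regular rule with the same worst case, and it replaces $g(\frac12;0,1)$ by $1-g(\frac12;0,1)$. So we may also assume that $g(\frac12;0,1)\le\frac12$.

Use the graph, inputs and faulty behavior of Section \ref{ss_graph}, with $I_1=\emptyset$ and $I_j=\{c_1\}$ for $j\ge2$. As before, the nodes of $Z$ keep state 1. Put
\[
\eta=\frac1{2^N-1},\qquad\beta_j=(2^{j-1}-1)\,\eta.
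\]
Then $\beta_1=0$, $\beta_{N+1}=1$ and $\beta_{j+1}=2\beta_j+\eta$. We have $g(\beta_1;\beta_2)\le\eta$. For $2\le j\le N$, since $\beta_j\le1/2$,
\[
g(\beta_j;\beta_1,\beta_{j+1})\le g(\beta_{j+1}/2;\,0,\beta_{j+1})\le\beta_j+\eta/2\le\beta_j+\eta(1-\beta_j).
\]
Monotonicity and affine equivariance now give, by induction on $t$,
\[
v_{c_j}[t]\le1-(1-\eta)^t(1-\beta_j)\qquad(1\le j\le N+1).
\]
Taking $j=1$ yields $D[t]\ge(1-\eta)^t$, and the bound follows.
\end{proof}

For $\epsilon\le1/2$, the midpoint rule thus has worst-case time $\Theta(2^N\ln(1/\epsilon))$, and no regular rule has a smaller order. The restriction on the rule matters. For $f=0$, algorithms that keep additional state and know $n$ need only $O(n\ln(1/\epsilon))$ iterations \cite{CFN2}.

\section{Summary}

We determined the worst-case convergence time of the trimmed-mean IABC algorithm over feasible graphs, fixed or time-varying. It is $(e+o(1))(n-2f-1)!\ln(1/\epsilon)$, uniformly in $f<n/3$ and $\epsilon\le1/2$. The proof compares the sorted states with fixed Markov chains, and shows that a slow execution must keep one end of the range almost motionless. Within the class of regular rules, the midpoint attains the best possible order, $2^{n-2f}\ln(1/\epsilon)$. These results concern the worst graph for given $n$ and $f$; a particular graph may allow much faster convergence.

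\end{document}
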